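\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\clo}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\calV}{\mathcal V}
\newcommand{\calY}{\mathcal Y}
\newcommand{\con}{\mathrm{con}}
\newcommand{\rec}{\mathrm{rec}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{asmp}[theorem]{Assumption}
\theoremstyle{remark}
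\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{A PHASE TRANSITION IN THE CONTROLLABILITY OF DISCRETE-TIME LINEAR SYSTEMS WITH RANDOMLY ORIENTED CONVEX CONSTRAINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a controllable discrete-time linear system with $n$ states and no invariant zeros. Require its output to stay in a closed convex set that contains the origin and is rotated at random. We compare the rank of the transfer matrix with the statistical dimensions of the polar cone and the closed barrier cone of the set. Suppose that the rank lies outside a window of width $O(\sqrt{\delta\log 2n}+\log 2n)$ around each of these two numbers $\delta$. Then the following holds with high probability. Below both numbers, only the zero output can be sustained. Between them, the system is locally reachable but its sustained outputs are bounded. Above both, every feasible state can be steered to every state. For Gaussian systems with $s$ nonnegative outputs, fewer than $s$ inputs, and $n/s\to\infty$, we locate the transition to second order.
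\end{abstract}

\section{Introduction}
Without constraints, a single input makes almost every linear system controllable. Constraints destroy this genericity. For instance, $x_{k+1}=ax_k+u_k$ with $u_k\geq0$ reaches every state from the origin if $a<0$, and only a half-line if $a>0$. Much work has therefore gone into tests for constrained controllability. Input constraints were treated by Brammer \cite{Br} and by Evans and Murthy \cite{EM}, and strict convex processes by Aubin, Frankowska and Olech \cite{AFO} and by Phat and Dieu \cite{PD}. Heemels and Camlibel \cite{HC} admitted state constraints for right-invertible systems. Kaba and Camlibel \cite{KC} replaced right-invertibility by conditions on the position of a subspace $\calK(\Sigma)$ relative to the constraint set. For hyperbolic convex sets, they related reachability to the conic hull and the recession cone of the set. Eising and Camlibel \cite{EC1,EC2} gave tests for reachability, null-controllability and stabilizability of convex processes under a domain condition.

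These tests examine one system at a time. They do not say how many inputs a given set of constraints calls for. The static version of this question has a well-known answer. By the theorems of Wendel \cite{We} and Cover \cite{Co}, $r$ unknowns can satisfy about $2r$ random homogeneous inequalities. Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} showed that, for a general cone in random position, the threshold is a statistical dimension. A control system, however, must meet the constraint at every instant while moving a state whose dimension may far exceed the number of inputs.

In this paper, we show that the dynamics shifts the static threshold by an amount that grows only logarithmically with the number of states. We fix a controllable system and a closed convex set containing the origin, and let only their relative orientation be random. We assume neither right-invertibility, nor a domain condition, nor hyperbolicity. For systems without invariant zeros we find three phases, separated by two narrow windows whose locations depend on the constraint set alone. Invariant zeros enter the bounds through the drop in rank that they cause. In particular, a zero-free system of large rank $r$ with $e^{o(r)}$ states typically tolerates about $2r$ sign constraints, twice as many as right-invertibility allows. We also prove a deterministic counterpart of Cover's counting theorem for systems in general position. Finally, for Gaussian systems with sign constraints and many states, we determine the shift caused by the dynamics.

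The main idea is to view $\calK(\Sigma)$ as the endpoint of a curve of subspaces, similar to that of Martin and Hermann \cite{MH}, and to count how often this curve touches a cone. The mean count is bounded by the degree of the curve times four times a single intrinsic volume. The closest geometric results are due to Amelunxen and B\"urgisser \cite{AB} and to Kozhasov and Lerario \cite{KL}. The latter show that the subspaces tangent to a smooth convex cone have relative volume four times an intrinsic volume. Our count is a polyhedral form of that identity. We are not aware of an earlier threshold theorem of this kind for constrained controllability.

Section~2 states the problem and Section~3 collects the background. The results are presented in Section~4 and proved in Section~5. Section~6 closes the paper.

\section{Problem formulation}
Let $\Sigma=\Sigma(A,B,C,D)$ denote the system
\begin{equation}
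x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $m$ inputs, $n\geq1$ states and $s$ outputs. Let $\calY\subseteq\R^s$ be a closed convex set with $0\in\calY$. A trajectory of length $\ell\leq\infty$ is \emph{admissible} for $(\Sigma,\calY)$ if $y_k\in\calY$ for $0\leq k<\ell$. We say that $x$ \emph{can be steered to} $x'$ if a finite admissible trajectory has $x_0=x$ and $x_\ell=x'$. As in \cite{KC}, a state is \emph{feasible} if an infinite admissible trajectory starts from it, and \emph{reachable} if the origin can be steered to it. These states form convex sets $X$ and $R$, respectively.

We call $(\Sigma,\calY)$
\begin{itemize}
\item \emph{globally controllable} if every feasible state can be steered to every state of $\R^n$;
\item \emph{locally reachable} if $R$ is a neighborhood of the origin;
\item \emph{confined} if there are $\ell$ and $c$ such that all outputs of all admissible trajectories of length at least $\ell$ have norm at most $c$;
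\item \emph{frozen} if it is confined with $c=0$.
\end{itemize}
Global controllability implies reachability in the sense of \cite{KC}, that is $X\subseteq R$, as well as null-controllability of all feasible states.

Let $U$ be uniformly distributed on the orthogonal group $O(s)$. Our problem is to determine which of these properties $(\Sigma,U\calY)$ is likely to have. Every lower (upper) bound on a probability will come from a Borel subset (superset) of the event, so measurability plays no role.

\section{Preliminaries}
This section fixes the notation and states the known results that we use.

\subsection{Convex sets}
We write $\calC^-=\{v\mid v^Ty\leq0\text{ for all }y\in\calC\}$ and $\lin\calC=\calC\cap-\calC$. Two closed convex cones are attached to $\calY$, its closed conic hull and its recession cone:
$$\calY_\con=\clo\cone\calY,\qquad \calY_\rec=0^+\calY,\qquad \calY_\rec\subseteq\calY\subseteq\calY_\con.$$
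Their polars are $\calY^-$ and the closure of the barrier cone of $\calY$. A nonempty closed convex set is bounded exactly when its recession cone is trivial \cite{Ro}.

Let $\calC\subseteq\R^s$ be a closed convex cone. A subspace $\calS$ \emph{crosses} $\calC$ if $\calS+\calC=\R^s$, or equivalently if $\calS^\perp\cap\calC^-=\{0\}$. It \emph{misses} $\calC$ if $\calS\cap\calC=\{0\}$. It \emph{touches} $\calC$ if it does neither. For solid cones, these are the three cases of \cite{KC}. Crossing and missing are open conditions on $\calS$. They exclude each other unless $\calC$ is a subspace. Indeed, if both hold and $y\in\calC$, then $y+y'\in\calS$ for some $y'\in\calC$, and so $-y=y'\in\calC$.

Two subspaces are \emph{transversal} if their intersection is trivial or their sum is the whole space.

\subsection{Conic integral geometry}
We refer to \cite[Sect.~6.5]{SW} and \cite{ALMT,MT} for this material. For a cone $\Phi$, let $\beta(\Phi)$ be the fraction of the unit sphere of $\spn\Phi$ that lies in $\Phi$, with $\beta(\{0\})=1$. If $\Phi$ is a face of a polyhedral cone $\calC$, then $\Phi^\diamond=\calC^-\cap\Phi^\perp$ spans $\Phi^\perp$. The \emph{intrinsic volumes} of $\calC$ are
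\begin{equation}\label{e:iv}
v_k(\calC)=v_{s-k}(\calC^-)=\sum_{\dim\Phi=k}\beta(\Phi)\beta(\Phi^\diamond).
\end{equation}
They extend continuously to all closed convex cones and form a probability distribution on $\{0,\dots,s\}$. Its mean $\delta(\calC)$ is the \emph{statistical dimension}. This number is monotone under inclusion and additive under products. It equals the dimension for a subspace and $s/2$ for a self-dual cone.

Suppose that $\calC$ is not a subspace, and put
$$p_k(\calC)=2\sum_{j\geq0}v_{k-1-2j}(\calC^-)=1-2\sum_{j\geq0}v_{k+1+2j}(\calC^-).$$
By the conic Crofton formula, a fixed $k$-dimensional subspace crosses $U\calC$ with probability $p_k(\calC)$ and misses it with probability $1-p_k(\calC)$. For the orthant,
\begin{equation}\label{e:orth}
v_k=2^{-s}\binom sk,\qquad p_k=2^{1-s}\sum_{j<k}\binom{s-1}j.
\end{equation}
Moreover, a $k$-dimensional subspace that is transversal to all coordinate subspaces crosses exactly $2^sp_k$ orthants \cite{Co,We}.

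If $V$ is distributed according to the intrinsic volumes of a cone of statistical dimension $\delta$, then \cite[Cor.~4.10]{MT} gives, for $t>0$,
\begin{equation}\label{e:tail}
\max\{\PP(V\geq\delta+t),\PP(V\leq\delta-t)\}\leq\exp\Big(\frac{-t^2}{4\delta+4t/3}\Big).
\end{equation}

\subsection{Gaussian vectors}
We write $\chi_k$ for the norm of a standard Gaussian vector in $\R^k$. We will use the Kac--Rice formula for zero sets of Gaussian fields \cite[Ch.~6]{AW} and the following form of the Brascamp--Lieb inequality \cite[Thm.~1(i)]{CDP}. Let $Z_1,\dots,Z_h$ be jointly Gaussian vectors, each of them standard, whose joint covariance matrix is at most $\diag(\alpha_1I,\dots,\alpha_hI)$. Then, for Borel sets $E_i$,
\begin{equation}\label{e:BL}
\PP(Z_i\in E_i\text{ for all }i)\leq\prod_i\PP(Z_i\in E_i)^{1/\alpha_i}.
\end{equation}

\subsection{Geometric control theory}
The weakly unobservable subspace $\calV^*$ consists of the initial states of infinite trajectories with zero output. The strongly reachable subspace $\calT^*$ consists of the final states of finite trajectories from the origin with zero output. In both definitions, trajectories of length $n$ suffice \cite{TSH}. The subspace
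$$\calK(\Sigma)=\im D+C\calT^*$$
consists of zero and the first nonzero outputs of trajectories from the origin. These are the leading coefficients at infinity of the vectors in the column space of the transfer matrix. Hence $r=\dim\calK(\Sigma)$ is the rank of the transfer matrix.

For $\lambda\in\CC$, put
$$\calE_\lambda=\calE_\lambda(\Sigma)=[C\ \ D]\ker[A-\lambda I\ \ B]\subseteq\CC^s,\qquad r(\lambda)=\dim\calE_\lambda.$$
We use the same symbol for a real subspace and its complexification. If $(A,B)$ is controllable, the system matrix $\left[\begin{smallmatrix}A-\lambda I&B\\C&D\end{smallmatrix}\right]$ has rank $n+r(\lambda)$. Then $r(\lambda)=r$ outside the set $Z$ of \emph{invariant zeros}, which has at most $n$ points and on which $r(\lambda)<r$. We put $r_0=\min_\lambda r(\lambda)$. Thus $r_0=r$ if there are no zeros, and $r_0\geq r-1$ if all zeros are simple.

\section{Main results}
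The following assumption, which is necessary for local reachability, is made from now on.

\begin{asmp}
The pair $(A,B)$ is controllable.
\end{asmp}

\subsection{The three phases}
Define
$$\delta_\con=\delta(\calY_\con^-),\qquad\delta_\rec=\delta(\calY_\rec^-),$$
so that $0\leq\delta_\con\leq\delta_\rec\leq s$.

\begin{theorem}\label{t:phase}
Let $0<\eta<1$, $\tau=\log(8n/\eta)$ and $w(\delta)=2\sqrt{\delta\tau}+4\tau/3$. Each of the following holds with probability at least $1-\eta$.
\begin{enumerate}
\item If $r\leq\delta_\con-w(\delta_\con)$, then $(\Sigma,U\calY)$ is frozen.
\item If $r_0\geq\delta_\con+w(\delta_\con)$, then $(\Sigma,U\calY)$ is locally reachable.
\item If $r\leq\delta_\rec-w(\delta_\rec)$, then $(\Sigma,U\calY)$ is confined.
\item If $r_0\geq\delta_\rec+w(\delta_\rec)$, then $(\Sigma,U\calY)$ is globally controllable.
\end{enumerate}
\end{theorem}

The system enters only through the integers $n$, $r$ and $r_0$. Its spectrum and its distance to uncontrollability do not matter.

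\begin{remark}
Statements 1 and 3 are converses of statements 2 and 4. A frozen system has $X=\calV^*$ and $R=\calT^*$. In a confined system, $R$ is bounded modulo $\calV^*+\calT^*$. Indeed, $n$ consecutive zero outputs lead to a state in $\calV^*+\calT^*$, so the state modulo this subspace is a linear function of the last $n$ outputs. Finally, $C\calV^*\subseteq\im D$ shows that $\calV^*+\calT^*\neq\R^n$ whenever $r<s$ and $[C\ \ D]$ is surjective. The latter is a standing assumption in \cite{KC}.
\end{remark}

\begin{example}
Pure state constraints correspond to $C=I$ and $D=0$. If $B$ is injective, then $r=r_0=m$ and $\calV^*=\{0\}$. Let $\calY$ be a self-dual cone, such as the orthant, the Lorentz cone or the semidefinite cone. For \emph{every} controllable pair $(A,B)$, the following holds with probability at least $1-\eta$. With $m\geq n/2+w(n/2)$ inputs, the system is globally controllable. With $m\leq n/2-w(n/2)$ inputs, the origin is the only feasible state.
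\end{example}

\begin{example}
For $\calY=[0,\infty)^a\times[-1,\infty)^b\times[-1,1]^c$ we get $\delta_\con=a/2$ and $\delta_\rec=(a+b)/2+c$. For global controllability, a one-sided constraint thus costs half an input and a two-sided constraint costs one. The product of $s/2$ copies of $\{(y_1,y_2)\mid y_2\geq y_1^2\}$ is not hyperbolic. It has $\delta_\con=s/4$ and $\delta_\rec=3s/4$.
\end{example}

Null-controllability under convex constraints is raised as a question in \cite{KC}. For typical orientations, we obtain the following answer.

\begin{cor}\label{c:null}
Suppose that $\Sigma$ has no invariant zeros and that $|r-\delta|\geq w(\delta)$ for both $\delta=\delta_\con$ and $\delta=\delta_\rec$. Then, with probability at least $1-2\eta$, the state $\theta x$ can be steered to the origin for every feasible state $x$ of $(\Sigma,U\calY)$ and every $\theta\in[0,1)$. Unless $\delta_\con<r<\delta_\rec$, the value $\theta=1$ may be included.
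\end{cor}

\subsection{A kinematic inequality}
Theorem~\ref{t:phase} rests on a finer estimate. We will see in Lemma~\ref{l:red} that $\lambda\mapsto\calE_\lambda$, restricted to $\CC\setminus Z$, extends to an algebraic curve of $r$-dimensional subspaces $\calK_\lambda$, $\lambda\in\CC\cup\{\infty\}$, with
$$\calK_\infty=\calK(\Sigma).$$
Let $\calS$ be a uniformly random subspace of $\R^s$ of dimension $s-r$, and define
$$\nu(\Sigma)=\EE\,\#\{\lambda\in[0,\infty]\mid\calK_\lambda\cap\calS\neq\{0\}\}.$$
This is the mean number of nonnegative zeros that are created when the output is projected at random onto $r$ dimensions. We will also see that $\nu(\Sigma)\leq n$.

\begin{theorem}\label{t:kin}
Let $\calC$ be $\calY_\con$ or $\calY_\rec$, and suppose that it is not a subspace. Put
$$p_k=p_k(\calC),\qquad\varepsilon=4\nu(\Sigma)v_r(\calC^-),\qquad\varepsilon_Z=\sum_{\lambda\in Z}(1-p_{r(\lambda)}).$$
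Then $(\Sigma,U\calY)$ satisfies the following bounds.
\begin{enumerate}
\item If $\calC=\calY_\rec$, then
$$\PP(\text{globally controllable})\geq p_r-\varepsilon-\varepsilon_Z,\qquad 1-p_r-\varepsilon\leq\PP(\text{confined})\leq1-p_r.$$
\item If $\calC=\calY_\con$, then
$$\PP(\text{locally reachable})\geq p_r-\varepsilon-\varepsilon_Z,\qquad\PP(\text{frozen})\geq1-p_r-\varepsilon.$$
If also $[C\ \ D]$ is surjective, then $\PP(\text{locally reachable})\leq\min_{\lambda\geq0}p_{r(\lambda)}$.
\end{enumerate}
\end{theorem}

The last bound shows that $r_0$ cannot be replaced by $r$ in Theorem~\ref{t:phase}.

For sign constraints, the rotation can be dispensed with. We say that the outputs are in \emph{general position} if $\calK_\infty$ is transversal to all coordinate subspaces, and each $\calK_\lambda$ with $\lambda\geq0$ is transversal to those of dimension other than $s-r$.

\begin{theorem}\label{t:count}
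Suppose that $0<r<s$, that $[C\ \ D]$ is surjective, that $\Sigma$ has no invariant zeros, and that its outputs are in general position. Then the number $\calN(\Sigma)$ of closed orthants under which $\Sigma$ is globally controllable satisfies
$$2\sum_{j<r}\binom{s-1}j-4n\binom sr\leq\calN(\Sigma)\leq2\sum_{j<r}\binom{s-1}j.$$
\end{theorem}

If $1\leq m<s\leq n+m$, these hypotheses hold with $r=m$ for almost all $(C,D)$.

\subsection{Gaussian systems}
Next we determine the effect of the dynamics when the system itself is typical. For $1\leq m<s$, put
$$\rho=m\log\frac{2m}s+(s-m)\log\frac{2(s-m)}s,\qquad\Lambda=\log\frac ns.$$

\begin{theorem}\label{t:gauss}
Let $A$, $B$, $C$, $D$ have independent standard Gaussian entries, and let $\calY=[0,\infty)^s$. Consider a sequence of dimensions with $1\leq m<s$ and $n/s\to\infty$. The following statements hold with probability tending to one.
\begin{enumerate}
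\item If $\rho\geq\frac12\Lambda+\log\Lambda$, then $(\Sigma,\calY)$ is globally controllable when $m>s/2$ and frozen when $m<s/2$.
\item If $\rho\leq\frac12\Lambda-5\log\Lambda$, then $(\Sigma,\calY)$ is neither locally reachable nor frozen.
\end{enumerate}
\end{theorem}

If in addition $\Lambda=o(s)$, then $\rho\sim2(m-s/2)^2/s$ near the transition. Controllability therefore sets in at
$$m=\frac s2+\Big(\frac12+o(1)\Big)\sqrt{s\log\frac ns}.$$
The factor $\frac12$ in front of $\Lambda$ reflects the bound $\EE\nu(\Sigma)=O(\sqrt n)$, which parallels the count of real eigenvalues in \cite{EKS}. Other systems are worse.

\begin{example}
Let $A=\diag(I_m,2I_m,\dots,hI_m)$ and $B=[I_m\ \cdots\ I_m]^T$, with $s/2\leq m<s\leq n=hm$. Let $C$ and $D$ be Gaussian, and let $\calY$ be the orthant. The subspaces $\calE_1,\dots,\calE_h$ are spanned by disjoint blocks of columns of $C$, so they are independent. By Lemma~\ref{l:det}, the system is locally reachable with probability at most $p_m^{n/m}$. By Theorem~\ref{t:kin} and Chernoff's bound, it is globally controllable with probability at least $1-(4n+2)e^{-\rho}$. In view of \eqref{e:bin} below, the transition occurs at $\rho\sim\log n$ when $\log s=o(\log n)$. Hence the logarithm of $n$ in Theorem~\ref{t:phase} cannot be removed.
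\end{example}

\section{Proofs}
We first establish some auxiliary results. The first three are deterministic, and they begin with a standard reduction. Let $\pi:\R^n\to\R^n/\calT^*$ be the quotient map.

\begin{lemma}\label{l:red}
There are controllable systems $\bar\Sigma$, with state space $\R^n/\calT^*$, and $\hat\Sigma$, with at most $n$ states, whose feedthrough matrices are injective with image $\calK(\Sigma)$ and which have the following properties.
\begin{enumerate}
\item Trajectories of $\Sigma$ project to trajectories of $\bar\Sigma$, and these to trajectories of $\hat\Sigma$, with the same outputs. Also, $\calE_\lambda\subseteq\calE_\lambda(\bar\Sigma)\subseteq\calE_\lambda(\hat\Sigma)$.
\item If $(\Sigma,\calY)$ steers $x$ to $x_n$ in $n$ steps and $(\bar\Sigma,\calY)$ steers $\pi x_n$ to $\pi x'$, then $(\Sigma,\calY)$ steers $x$ to $x'$.
\item The matrix $[\hat C\ \ \hat D]$ is injective on $\ker[\hat A-\lambda I\ \ \hat B]$ for all $\lambda\in\CC$. If $Z=\emptyset$, then $\calV^*(\bar\Sigma)=\{0\}$ and $\hat\Sigma=\bar\Sigma$.
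\item The subspaces $\calK_\lambda=\calE_\lambda(\hat\Sigma)$ and $\calK_\infty=\calK(\Sigma)$ form an algebraic curve of $r$-dimensional subspaces, with $\calK_\lambda=\calE_\lambda$ for $\lambda\notin Z$. A complement of $\calK_\infty$ meets $\calK_\lambda$ nontrivially for at most $n$ values of $\lambda$. In particular, $\nu(\Sigma)\leq n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $(x,Ax+Bu,Cx+Du)$ a \emph{step} of $\Sigma$. The images $(\pi x,\pi x^+,y)$ of the steps $(x,x^+,y)$ form a subspace that projects onto its first factor. They are therefore the steps of a system $\bar\Sigma$ with $\ker\bar B\cap\ker\bar D=\{0\}$. The outputs of the steps with $x\in\calT^*$ fill $\calK(\Sigma)$, and such a step has $x^+\in\calT^*$ when $y=0$. Hence $\bar D$ is injective with image $\calK(\Sigma)$.

Choose a feedback $F$ such that $\calV^*(\bar\Sigma)$ is invariant under $\bar A+\bar BF$ and annihilated by $\bar C+\bar DF$, with $F=0$ if this subspace is trivial. Apply it and factor out $\calV^*(\bar\Sigma)$. The resulting system $\hat\Sigma$ has $\hat D=\bar D$ and $\calV^*(\hat\Sigma)=\{0\}$.

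\emph{1:} Steps project to steps. This also shows that both systems are controllable.

\emph{2:} Each point of $\calT^*$ is the successor of a point of $\calT^*$ in a step with zero output. So a step of $\bar\Sigma$ lifts to a step of $\Sigma$ whose successor state is any prescribed point of its coset. Working backwards, lift the given trajectory of $\bar\Sigma$ so that it ends at $x'$. It then starts at $x_n+t$ with $t\in\calT^*$. Now add to the first $n$ steps a trajectory from $0$ to $t$ with zero output.

\emph{3:} Suppose that $\hat Ax+\hat Bu=\lambda x$ and $\hat Cx+\hat Du=0$. The real and imaginary parts of $x$ lie in $\calV^*(\hat\Sigma)$, so $x=0$ and then $u=0$. If $\calV^*(\bar\Sigma)\neq\{0\}$, then an eigenvalue $\lambda$ of $\bar A+\bar BF$ on it satisfies $\dim\calE_\lambda(\bar\Sigma)<r$, and so $\lambda\in Z$.

\emph{4:} Write $\lambda=a/b$ in homogeneous coordinates. The matrix $[b\hat A-aI\ \ b\hat B]$ always has full row rank, and $[\hat C\ \ \hat D]$ maps its $r$-dimensional kernel bijectively onto $\calK_\lambda$. Together with part 1, this gives the first claim. Let $\ker H$ be a complement of $\calK_\infty$, where $H$ has $r$ rows. It meets $\calK_\lambda$ nontrivially exactly when
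$$\det\begin{bmatrix}b\hat A-aI&b\hat B\\H\hat C&H\hat D\end{bmatrix}=0.$$
This form has degree at most $n$ and does not vanish at $(a,b)=(1,0)$.
\end{proof}

The next lemma is an eigenvector argument of the type used in \cite{AFO,PD,EC3}.

\begin{lemma}\label{l:PF}
Let $\calG\subseteq\R^d\times\R^d\times\R^s$ be a closed convex cone such that
\begin{enumerate}
\item[(a)] $(0,x^+,y)\in\calG$ implies $x^+=0$ and $y=0$;
\item[(b)] $(x,\lambda x,y)\in\calG$ with $\lambda\geq0$ implies $x=0$;
\item[(c)] $(x,\lambda x,y)$ in the complexification of $\lin\calG$, with $\lambda\in\CC$, implies $x=0$.
\end{enumerate}
Then there is an $\ell$ such that every chain $(x_k,x_{k+1},y_k)\in\calG$, $0\leq k<\ell$, is zero.
\end{lemma}

\begin{proof}
By (a) and closedness, $\|x^+\|+\|y\|\leq c\|x\|$ on $\calG$ for some $c$. The initial points of chains of length $\ell$ therefore form closed convex cones $P_\ell$, which decrease with $\ell$. By compactness, each point of $P=\bigcap P_\ell$ has a successor in $P$.

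Let $x\in\lin P$. Choose triples in $\calG$ that lead from $x$ and from $-x$ into $P$. By (a), their sum is zero. So there is a triple $(x,x^+,y)\in\lin\calG$ with $x^+\in\lin P$. It is unique by (a), and hence linear in $x$. By (c), the map $x\mapsto x^+$ has no complex eigenvector. Thus $\lin P=\{0\}$.

Suppose that $P\neq\{0\}$. Choose a linear function $\phi$ that is positive on $P\setminus\{0\}$. To each $x$ in the compact convex set $P\cap\phi^{-1}(1)$, assign the points $(x+x^+)/\phi(x+x^+)$, where $x^+$ ranges over the successors of $x$ in $P$. This mapping has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point, and there $x^+=\phi(x^+)x$. This contradicts (b).

Hence $P=\{0\}$, and compactness of the sphere gives $P_\ell=\{0\}$ for some $\ell$. The claim now follows from (a).
\end{proof}

For cones, the first part of the following lemma is a variant of the spectral tests in \cite{KC,EC2}. We prove the form that we need for general convex sets.

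\begin{lemma}\label{l:det}
Let $\calC$ be $\calY_\rec$ or $\calY_\con$.
\begin{enumerate}
\item Suppose that $\calK_\infty$ and all $\calE_\lambda$ with $\lambda\geq0$ cross $\calC$, and that $\calE_\lambda+\spn\calC=\CC^s$ for all $\lambda\in\CC$. Then $(\Sigma,\calY)$ is globally controllable if $\calC=\calY_\rec$, and locally reachable if $\calC=\calY_\con$.
\item Suppose that all $\calK_\lambda$ with $\lambda\in[0,\infty]$ miss $\calC$, and that $\calK_\lambda\cap\lin\calC=\{0\}$ in $\CC^s$ for all $\lambda\in\CC$. Then $(\Sigma,\calY)$ is confined if $\calC=\calY_\rec$, and frozen if $\calC=\calY_\con$.
\item If $(\Sigma,\calY)$ is confined, then all $\calE_\lambda$ with $\lambda\geq0$ miss $\calY_\rec$. If it is locally reachable and $[C\ \ D]$ is surjective, then they all cross $\calY_\con$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1:} Consider
$$\calG=\{(q,\bar A^Tq+\bar C^Tv,v)\mid v\in\calC^-,\ \bar B^Tq+\bar D^Tv=0\}.$$
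If $q=0$, then $v\in\calK_\infty^\perp\cap\calC^-=\{0\}$, which gives (a) of Lemma~\ref{l:PF}. For a triple $(q,\lambda q,v)$ as in (b) or (c), we have $v^Ty=0$ for all $y\in\calE_\lambda(\bar\Sigma)\supseteq\calE_\lambda$. Since $\lin\calC^-=\calC^\perp$, the hypotheses give $v=0$ in both cases. The Hautus test then gives $q=0$. Let $\ell$ be as in Lemma~\ref{l:PF}.

Let $\calC'$ be a convex cone with closure $\calC$. Consider the vectors
$$(\xi_\ell,c_0-y_0,\dots,c_{\ell-1}-y_{\ell-1}),$$
where $c_k\in\calC'$ and $(\xi_k,u_k,y_k)$ is any trajectory of $\bar\Sigma$ with $\xi_0=0$. We claim that this convex cone is the whole space. Let $(-q_\ell,v_0,\dots,v_{\ell-1})$ lie in its polar, and define $q_k=\bar A^Tq_{k+1}+\bar C^Tv_k$. Then $v_k\in\calC^-$ and, for all inputs,
$$0=q_\ell^T\xi_\ell+\sum_kv_k^Ty_k=\sum_ku_k^T(\bar B^Tq_{k+1}+\bar D^Tv_k).$$
So the triples $(q_{k+1},q_k,v_k)$, read backwards, form a chain in $\calG$. They vanish, which proves the claim. By adding the free response of an arbitrary initial state, we conclude that
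\begin{equation}\label{e:join}
\text{$\bar\Sigma$ joins any two states in $\ell$ steps with outputs in $\calC'$.}
\end{equation}
For $\calC'=\calY_\rec\subseteq\calY$, Lemma~\ref{l:red}.2 yields global controllability. For $\calC'=\cone\calY$, the same lifting shows that every state is reached from the origin with outputs in $\cone\calY$. After scaling, a positive multiple of it lies in $R$. A convex absorbing subset of $\R^n$ is a neighborhood of the origin.

\emph{2:} Let $\calG$ consist of the steps of $\hat\Sigma$ with output in $\calC$. The hypotheses, the injectivity of $\hat D$ and Lemma~\ref{l:red}.3 give (a)--(c). So, for some $\ell$, the only admissible trajectory of $(\hat\Sigma,\calC)$ of length $\ell$ is zero. For $\calC=\calY_\con\supseteq\calY$, this shows that $(\Sigma,\calY)$ is frozen. For $\calC=\calY_\rec$, it shows that the admissible trajectories of $(\hat\Sigma,\calY)$ of length $\ell$ form a closed convex set with trivial recession cone. This set is bounded, and so $(\Sigma,\calY)$ is confined.

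\emph{3:} If $y\in\calE_\lambda\cap\calY_\rec$, then $y_k=t\lambda^ky$ is an admissible output for every $t>0$. This proves the first claim. For the second, let $0\neq v\in\calE_\lambda^\perp\cap\calY^-$. Then $v^T[C\ \ D]=q^T[A-\lambda I\ \ B]$ for some $q$, and $q\neq0$ by surjectivity. Admissible trajectories satisfy $q^Tx_{k+1}\leq\lambda q^Tx_k$. Hence $R$ lies in the half-space $q^Tx\leq0$.
\end{proof}

We turn to the probabilistic lemmas.

\begin{lemma}\label{l:trans}
Let $\mathcal L_\lambda$, $\lambda\in\CC\cup\{\infty\}$, be an algebraic curve of $k$-dimensional subspaces of $\CC^d$, possibly constant. Let $H$ be a real Gaussian $j\times d$ matrix with $j\neq k$. Almost surely, $H$ has rank $\min(j,k)$ on every $\mathcal L_\lambda$. Consequently, a uniformly random real subspace of codimension $j$ is almost surely transversal to every $\mathcal L_\lambda$.
\end{lemma}

\begin{proof}
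For fixed $\lambda$, the complex matrices of smaller rank on $\mathcal L_\lambda$ form a variety that is empty or has codimension $|j-k|+1\geq2$. The union over the one-dimensional parameter set lies in a proper algebraic subset of $\CC^{j\times d}$. The real points of such a set have measure zero. For the last claim, take $\ker H$.
\end{proof}

\begin{lemma}\label{l:touch}
Let $\calC$ be a closed convex cone that is not a subspace, and let $\varepsilon=4\nu(\Sigma)v_r(\calC^-)$. The subspaces $\calK_\lambda$, $\lambda\in[0,\infty]$, all cross $U\calC$ with probability at least $p_r(\calC)-\varepsilon$. They all miss $U\calC$ with probability at least $1-p_r(\calC)-\varepsilon$.
\end{lemma}

\begin{proof}
The cases $r=0$ and $r=s$ are trivial. Suppose first that $\calC$ is polyhedral. If no $\calK_\lambda$ touches $U\calC$, then by connectedness of $[0,\infty]$ they all cross it or they all miss it. Which case occurs is decided by $\calK_\infty$. By the Crofton formula, it suffices to show that some $\calK_\lambda$ touches $U\calC$ with probability at most $\varepsilon$.

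For each face $\Phi$ of $\calC$ of dimension $s-r$, fix a hyperplane of $\spn\Phi$. By Lemma~\ref{l:trans}, almost surely every $\calK_\lambda$ is transversal to the images under $U$ of these hyperplanes and of the spans of all other faces. We work on this event.

Suppose that $\calK_\lambda$ touches $U\calC$. Choose nonzero vectors $y\in\calK_\lambda\cap U\calC$ and $v\in\calK_\lambda^\perp\cap U\calC^-$. Let $\Phi$ be the face with $U\Phi=U\calC\cap v^\perp$. Then $y\in U\Phi$ and $v\in U\Phi^\diamond$. So $\calK_\lambda$ is not transversal to $U\spn\Phi$, and hence $\dim\Phi=s-r$. Transversality to the chosen hyperplane shows that, whenever they are nontrivial, the subspaces
\begin{equation}\label{e:lines}
\calK_\lambda\cap U\spn\Phi\qquad\text{and}\qquad\calK_\lambda^\perp\cap U\Phi^\perp
\end{equation}
are lines. Thus every contact gives a pair $(\Phi,\lambda)$ with $\dim\Phi=s-r$ for which the first line meets $U\Phi\setminus\{0\}$ and the second meets $U\Phi^\diamond\setminus\{0\}$.

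Fix $\Phi$. The law of $U$ is unchanged if we replace it by $U(U_1\oplus U_2)$, where $U_1$ and $U_2$ are independent uniform orthogonal maps of $\spn\Phi$ and $\Phi^\perp$. This leaves the subspaces \eqref{e:lines} fixed for every $\lambda$, and the mean number of $\lambda$ for which they are nontrivial is $\nu(\Sigma)$. For each such $\lambda$, the two incidences are independent over $(U_1,U_2)$. Their probabilities are at most $2\beta(\Phi)$ and $2\beta(\Phi^\diamond)$. By \eqref{e:iv}, the mean number of pairs is at most
$$4\nu(\Sigma)\sum_{\dim\Phi=s-r}\beta(\Phi)\beta(\Phi^\diamond)=\varepsilon.$$

For general $\calC$, note that crossing passes to larger cones and missing passes to smaller ones. Approximate $\calC$ by polyhedral cones that are not subspaces, from inside for the first claim and from outside for the second. The bounds converge because the intrinsic volumes are continuous.
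\end{proof}

We can now prove the main results.

\subsection{Proof of Theorem \ref{t:kin}}
The upper bounds follow from Lemma~\ref{l:det}.3 and the Crofton formula. For the lower bounds, we verify the hypotheses of Lemma~\ref{l:det} for $U\calC$.

Suppose that $p_r>0$, since otherwise the bound $p_r-\varepsilon-\varepsilon_Z$ is trivial. Then some $r$-dimensional subspace crosses $\calC$. As $\calC$ is not a subspace, this forces $r+\dim\calC>s$. By Lemma~\ref{l:trans}, almost surely $\calK_\lambda+U\spn\calC=\CC^s$ for all $\lambda$. By Lemma~\ref{l:touch}, the hypotheses of Lemma~\ref{l:det}.1 then hold at infinity and at all $\lambda\notin Z$ with probability at least $p_r-\varepsilon$.

At a zero $\lambda\geq0$, they fail with probability $1-p_{r(\lambda)}$. At any other zero, only the condition on $\spn\calC$ is required. If $p_{r(\lambda)}>0$, it holds almost surely, by the same argument applied to the constant curve $\calE_\lambda$. So it fails with probability at most $1-p_{r(\lambda)}$ in every case. This gives the bound $p_r-\varepsilon-\varepsilon_Z$.

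Similarly, suppose that $p_r<1$. Then some $r$-dimensional subspace misses $\calC$, which forces $r+\dim\lin\calC<s$. By Lemmas~\ref{l:trans} and \ref{l:touch}, the hypotheses of Lemma~\ref{l:det}.2 hold with probability at least $1-p_r-\varepsilon$.\qed

\subsection{Proof of Theorem \ref{t:phase}}
Let $\calC$ be the relevant cone and $\delta=\delta(\calC^-)$. If $\calC$ is a subspace, then $\delta$ is its codimension. By Lemma~\ref{l:trans}, the hypotheses of Lemma~\ref{l:det}.1 hold almost surely when $r_0>\delta$, and those of Lemma~\ref{l:det}.2 when $r<\delta$.

Otherwise, let $V$ have the distribution $v_k(\calC^-)$. Then $1-p_k\leq2\PP(V\geq k)$ and $p_k\leq2\PP(V\leq k)$. Since $\nu(\Sigma)\leq n$ and $|Z|\leq n$,
$$1-p_r+\varepsilon+\varepsilon_Z\leq8n\,\PP(V\geq r_0),\qquad p_r+\varepsilon\leq8n\,\PP(V\leq r).$$
The number $t=w(\delta)$ satisfies $t^2\geq\tau(4\delta+4t/3)$. So \eqref{e:tail} bounds the relevant right-hand side by $8ne^{-\tau}=\eta$, and Theorem~\ref{t:kin} applies.\qed

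\subsection{Proof of Corollary \ref{c:null}}
If $r>\delta_\rec$, apply Theorem~\ref{t:phase}.4. If $r<\delta_\con$, the system is frozen with probability at least $1-\eta$. Every infinite admissible trajectory then has $\pi x_n\in\calV^*(\bar\Sigma)=\{0\}$, and Lemma~\ref{l:red}.2 applies.

In the remaining case, the preceding proofs show that, with probability at least $1-2\eta$, the hypotheses of Lemma~\ref{l:det}.1 hold for $U\calY_\con$ and those of Lemma~\ref{l:det}.2 hold for $U\calY_\rec$. Since $\hat\Sigma=\bar\Sigma$, the proof of that lemma shows that the feasible set $\bar X$ of $(\bar\Sigma,U\calY)$ is bounded. By \eqref{e:join}, the states that this system steers to zero in $\ell$ steps form a convex absorbing set. That set contains $\gamma\bar X$ for some $\gamma\in(0,1)$.

Let $\xi\in\bar X$ and $\gamma<\theta<1$. Write $\theta=\theta'+(1-\theta')\gamma$. Combine an infinite admissible trajectory from $\xi$ with one from $\gamma\xi$ to zero, using the weights $\theta'$ and $1-\theta'$. This steers $\theta\xi$ into $\theta'\bar X$. As $1-\theta'=(1-\theta)/(1-\gamma)$, finitely many repetitions lead into $\gamma\bar X$, and from there to zero.

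Finally, let $(x_k)$ be an infinite admissible trajectory from $x$. Then $\theta x$ can be steered to $\theta x_n$ in $n$ steps, and $\pi x_n\in\bar X$. Lemma~\ref{l:red}.2 completes the proof.\qed

\subsection{Proof of Theorem \ref{t:count}}
By Lemma~\ref{l:red}.4, there are at most $n\binom sr$ pairs $(\calS,\lambda)$ such that $\calS$ is a coordinate subspace, $\lambda\geq0$, and $\calK_\lambda$ is not transversal to $\calS$. The upper bound follows from Lemma~\ref{l:det}.3 and the count after \eqref{e:orth}, applied to a $\lambda$ that occurs in no pair.

Suppose that $\calK_\lambda$ touches an orthant. As in the proof of Lemma~\ref{l:touch}, there is a pair $(\calS,\lambda)$ such that $\calK_\lambda\cap\calS$ contains a nonzero vector of the orthant and $\calK_\lambda^\perp\cap\calS^\perp$ contains a nonzero vector of its polar. By general position, both intersections are lines, spanned by vectors with full support in $\calS$ and $\calS^\perp$, respectively. Each line fixes the signs of the orthant on its support up to a common reversal. Hence each pair accounts for at most four orthants.

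An orthant that is crossed by $\calK_\infty$ and never touched is crossed by all $\calK_\lambda$ with $\lambda\geq0$. Lemma~\ref{l:det}.1 applies to it, and the lower bound follows.

For the remark after the theorem, apply Lemma~\ref{l:trans} to the curve $\ker[A-\lambda I\ \ B]$ and to each set of $j\neq m$ rows of $[C\ \ D]$. Note also that the maximal minors of $D$ are nonzero for almost all $D$.\qed

\subsection{Proof of Theorem \ref{t:gauss}}
We may assume that $n\geq s$. Almost surely, $(A,B)$ is controllable, $G=[C\ \ D]$ is surjective, $r=m$, and $Z=\emptyset$. Put
$$N=n+m,\qquad W=[A\ \ B],\qquad J=[I_n\ \ 0],\qquad M_\lambda=W-\lambda J.$$
Let the columns of $Q_\lambda$ be an orthonormal basis of $\ker M_\lambda$, so that $\calE_\lambda=\im GQ_\lambda$. Below, $c$ denotes positive absolute constants that may differ from place to place, and $M_\lambda^\dagger$ is the pseudoinverse.

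\begin{lemma}\label{l:gauss}
The following estimates hold.
\begin{enumerate}
\item $\EE\nu(\Sigma)\leq4\sqrt N$.
\item $\EE\|Q_\mu^TQ_\lambda\|\leq c\sqrt m/|\lambda-\mu|$ for distinct $\lambda,\mu\in[0,\sqrt n/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lambda\geq0$. Given $W$, let $z$ be uniform on the unit sphere of $\ker M_\lambda$. We first describe the law of $(z,W)$. Write $Jz=ae$ with $a\geq0$ and $\|e\|=1$, and put $b=\sqrt{1-a^2}$. For real $\mu$, let $S_\mu:z^\perp\to e^\perp$ be $M_\mu$ followed by orthogonal projection. Let $d_\mu$ be the norm of the functional $e^TM_\mu$ on $\ker S_\mu$, and put $\Delta=\det(S_\lambda S_\lambda^T)^{1/2}$.

Define a reference law $\PP_0$ as follows: $z$ is uniform on the unit sphere of $\R^N$, $Wz=\lambda Jz$, and $W$ is standard Gaussian on $z^\perp$. The Gaussian vector $M_\lambda z$ has density $(2\pi)^{-n/2}e^{-\lambda^2a^2/2}$ at zero, and the normal Jacobian of $M_\lambda$ on $z^\perp$ is $\Delta d_\lambda$. By the Kac--Rice formula, the law of $(z,W)$ has a density with respect to $\PP_0$ that is proportional to
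\begin{equation}\label{e:dens}
\exp(\lambda^2b^2/2)\,\Delta\,d_\lambda.
\end{equation}

Under $\PP_0$, the variable $\Delta$ is independent of $z$, because $J^T$ maps $e^\perp$ isometrically into $z^\perp$. Now condition on $z$ and on the rows of $W$ in the directions $e^\perp$. This determines $\Delta$ and the $m$-dimensional space $\ker S_\mu$. We have
$$d_\mu=\|g_\mu-\mu f_\mu\|,$$
where $g_\mu$ and $f_\mu$ are the projections of $W^Te$ and $J^Te$ onto $\ker S_\mu$. The vector $g_\mu$ is conditionally standard Gaussian, and $\|f_\mu\|\leq b$. In particular, the conditional mean of $d_\lambda$ is at least $\EE\chi_m$. So the total mass of \eqref{e:dens} is at least
\begin{equation}\label{e:mass}
\EE\chi_m\cdot\EE_0\Delta\cdot\EE_0\exp(\lambda^2b^2/2).
\end{equation}

\emph{1:} The shortest solution of $M_\lambda w=Jz$ lies in $\ker S_\lambda$ and has norm $a/d_\lambda$. Hence \eqref{e:dens} and \eqref{e:mass} give
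\begin{equation}\label{e:speed}
\EE\|M_\lambda^\dagger Jz\|\leq1/\EE\chi_m.
\end{equation}

Fix $W$, and let $G_1$ consist of the first $m$ rows of $G$. By rotation invariance, $\EE[\nu(\Sigma)\mid W]$ is the mean number of positive roots of $\det G_1Q_\lambda$. We count them by the method of \cite{EK}. Choose $Q_\lambda$ smoothly with $Q_\lambda^T\dot Q_\lambda=0$, so that $\dot Q_\lambda=M_\lambda^\dagger JQ_\lambda$. Almost surely, each root gives two zeros of the field $(\lambda,\zeta)\mapsto G_1Q_\lambda\zeta$ on $(0,\infty)\times S^{m-1}$. The value of this field is standard Gaussian and independent of its derivative. Its absolute Jacobian has mean $\|\dot Q_\lambda\zeta\|\prod_{k\leq m}\EE\chi_k$. The Kac--Rice formula gives
$$\EE[\nu(\Sigma)\mid W]=\frac{\EE\chi_m}{\sqrt{2\pi}}\int_0^\infty\EE\big[\|M_\lambda^\dagger Jz\|\bigm|W\big]\,d\lambda.$$

On $[0,6\sqrt N]$ we use \eqref{e:speed}. If $\|W\|\leq3\sqrt N$ and $\lambda\geq6\sqrt N$, then $\|M_\lambda^\dagger\|\leq2/\lambda$ and $\|Jz\|=\|Wz\|/\lambda\leq3\sqrt N/\lambda$. The rest of the integral is then at most one. Finally, $\PP(\|W\|>3\sqrt N)\leq e^{-N/2}$ and $\nu(\Sigma)\leq n$. Altogether,
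$$\EE\nu(\Sigma)\leq\frac{6\sqrt N+\sqrt m}{\sqrt{2\pi}}+ne^{-N/2}\leq4\sqrt N.$$

\emph{2:} Let $tz+w$, with $w\perp z$, be a unit vector in $\ker M_\mu$. Since $M_\mu z=(\lambda-\mu)ae$, we get $w\in\ker S_\mu$ and $|t|\,|\lambda-\mu|\,a\leq d_\mu$. Maximizing over $t$ and using $a+b\geq1$, we obtain
$$Y:=|\lambda-\mu|\,\|Q_\mu^Tz\|\leq d_\mu+|\lambda-\mu|b\leq\|g_\mu\|+\sqrt n\,b.$$
Likewise, $d_\lambda\leq\|g_\lambda\|+\sqrt n\,b$. By \eqref{e:dens}, \eqref{e:mass} and the conditional H\"older inequality,
$$\EE Y^m\leq\frac{\EE_0\big[\exp(nb^2/8)(\chi_m+\sqrt n\,b)^{m+1}\big]}{\EE\chi_m},$$
where $\chi_m$ is independent of $b$.

Under $\PP_0$, the product of $b^2$ and an independent $\chi_N^2$ is distributed as $\chi_m^2$. By Jensen's inequality, $\EE_0\psi(nb^2)\leq\EE\psi(\chi_m^2)$ for every increasing convex $\psi$. We have $\EE\exp(\chi_m^2/4)=2^{m/2}$, $\EE\chi_m^{2m+2}\leq(3m)^{m+1}$ and $\EE\chi_m\geq\sqrt{m/2}$. The Cauchy--Schwarz and Minkowski inequalities now give
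$$\EE Y^m\leq2^{m/4}(2\sqrt{3m})^{m+1}\sqrt{2/m}\leq(c\sqrt m)^m.$$

On the other hand, given $W$ we have $z=Q_\lambda\zeta$ with $\zeta$ uniform on $S^{m-1}$. Projecting $\zeta$ onto a leading singular vector yields
$$\EE\big[\|Q_\mu^Tz\|^m\bigm|W\big]\geq\|Q_\mu^TQ_\lambda\|^m\,\EE|\zeta_1|^m.$$
Since $\EE|\zeta_1|^m=\EE\chi_1^m/\EE\chi_m^m\geq c^m$, the claim follows by taking $m$th roots.
\end{proof}

We also need two estimates for the numbers \eqref{e:orth}:
\begin{equation}\label{e:bin}
v_m\leq c\sqrt{\frac{1+\rho}s}\,e^{-\rho},\qquad\min(p_m,1-p_m)\geq\frac{c\,e^{-\rho}}{(1+\rho)^2}.
\end{equation}
By symmetry, we may take $m\geq s/2$. The minimum is then $1-p_m=2^{1-s}\sum_{j\geq m}\binom{s-1}j$, and the first term of this sum is $2(s-m)v_m/s$. Pinsker's inequality gives $\rho\geq2(m-s/2)^2/s$. If $m\geq2s/3$, then $s\leq18\rho$, and both estimates follow from $e^{-\rho}/(s+1)\leq v_m\leq e^{-\rho}$. If $m<2s/3$, Stirling's formula shows that $v_m$ is comparable to $s^{-1/2}e^{-\rho}$. Consecutive terms of the sum have ratio $1-(2j+2-s)/(j+1)$, and $2m-s\leq\sqrt{2s\rho}$. So the first $\lceil\sqrt{s/(1+\rho)}/10\rceil$ terms are all comparable to $v_m$. This proves \eqref{e:bin}.

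\emph{Statement 1:} The law of $G$ is invariant under $O(s)$, so we may apply Theorem~\ref{t:kin} and average over $\Sigma$. Chernoff's bound gives $\min(p_m,1-p_m)\leq2e^{-\rho}$. By Lemma~\ref{l:gauss}.1 and \eqref{e:bin}, the statement fails with probability at most
$$2e^{-\rho}+16\sqrt N\,v_m\leq c\sqrt{1+\rho}\;e^{\Lambda/2-\rho}.$$
This tends to zero when $\rho\geq\Lambda/2+\log\Lambda$.

\emph{Statement 2:} Put
$$h=\big\lfloor\tfrac12\sqrt{n/m}\big\rfloor,\qquad\lambda_i=i\sqrt m,\qquad\alpha_i=\sum_{j=1}^h\|Q_{\lambda_i}^TQ_{\lambda_j}\|,\qquad\kappa=\sum_{i=1}^h\frac1{\alpha_i}.$$
By Lemma~\ref{l:gauss}.2, $\EE\sum_i\alpha_i\leq c\,h\log h$. By Markov's inequality, $\sum_i\alpha_i\leq h\log^2h$ with probability tending to one. On this event,
$$\kappa\geq\frac{h^2}{\sum_i\alpha_i}\geq\frac h{\log^2h}\geq c\,e^{\Lambda/2}\Lambda^{-2}.$$

Given $W$, the matrices $GQ_{\lambda_i}$ are standard Gaussian, with cross-covariances $I_s\otimes Q_{\lambda_i}^TQ_{\lambda_j}$. By block diagonal dominance, their joint covariance is at most $\diag(\alpha_1I,\dots,\alpha_hI)$. By Lemma~\ref{l:det}.3, local reachability requires every $\im GQ_{\lambda_i}$ to cross the orthant, and a frozen system requires every one of them to miss it. By \eqref{e:BL}, these events have conditional probabilities at most $p_m^\kappa$ and $(1-p_m)^\kappa$. Both are at most $\exp(-\kappa\min(p_m,1-p_m))$. If $\rho\leq\Lambda/2-5\log\Lambda$, then \eqref{e:bin} gives $\kappa\min(p_m,1-p_m)\geq c\Lambda$ on the above event, and this tends to infinity.\qed

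\section{Conclusion}
For a controllable system without invariant zeros and a closed convex constraint set in random orientation, two numbers attached to the set determine, up to narrow windows, how many independent inputs are needed. The conic hull governs whether the system can move at all, and the recession cone governs whether it can move arbitrarily far. The dynamics widens the static transition only through the logarithm of the state dimension. Gaussian systems show that this widening does occur.

The random-orientation results do not replace a test for a prescribed orientation. In the middle phase, they also leave open whether every feasible state is reachable. It would be interesting to settle that question for typical systems, and to find the thresholds for sparse systems, whose outputs are far from general position.

\end{document}
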